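# A Short Proof of Strong Propagation of Chaos for Feynman-Kac and Genealogical Particle Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the two total variation estimates of Del Moral, Miclo and Viens for genetic particle models. The state spaces and mutations are arbitrary, selection is multinomial, and each potential is bounded above and away from zero. The first estimate concerns $q\le N$ particles at time $n$. The second concerns their whole history up to time $n$, when $(n+1)q\le N$. Both follow by telescoping from one lower bound on products of empirical Boltzmann-Gibbs measures, which is a single application of Jensen's inequality. The constants are explicit, and the exponential factors of the original estimates disappear.

## 1 Introduction

### 1.1 Description of the models

Let $E_n$, $n\ge0$, be measurable spaces. We are given a probability measure $\eta_0$ on $E_0$, Markov transitions $M_n$ from $E_{n-1}$ into $E_n$, and measurable potentials $G_n:E_n\to(0,\infty)$ with $\sup G_n/\inf G_n<\infty$. These are the standing assumptions of the article. For $p\le n$, put

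$$Q_n(x,dy)=G_{n-1}(x)M_n(x,dy),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad \Phi_{p,n}(\mu)=\frac{\mu Q_{p,n}}{\mu Q_{p,n}(1)},$$

with $Q_{n,n}=Id$. The Feynman-Kac measures are $\eta_n=\Phi_{0,n}(\eta_0)$.

The genetic model with $N$ particles is the Markov chain $\xi_n=(\xi_n^1,\dots,\xi_n^N)$ defined as follows. Set

$$\eta_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i},\qquad \mu_0=\eta_0,\qquad \mu_{n+1}=\Phi_{n,n+1}(\eta_n^N).$$

Given $\mathcal F_{n-1}=\sigma(\xi_0,\dots,\xi_{n-1})$, where $\mathcal F_{-1}$ is trivial, the particles $\xi_n^i$ are independent with common law $\mu_n$. For $1\le q\le N$ we study

$$\mathbb P^{(N,q)}_{[n]}=\mathrm{Law}\big(\xi_n^1,\dots,\xi_n^q\big)\qquad\text{and}\qquad \mathbb P^{(N,q)}_{n}=\mathrm{Law}\big((\xi_0^i,\dots,\xi_n^i)_{1\le i\le q}\big).$$

When the $E_n$ are path spaces and each mutation extends a path by one step, the particles are ancestral lines and $(\xi_0,\dots,\xi_n)$ is the complete genealogical tree. No regularity of $M_n$ is assumed, so this case is included.

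Del Moral, Miclo and Viens [6] showed that both laws are within order $q^2/N$ of the corresponding product measures; see also [3, Chapter 8]. Their proof uses Burkholder-type inequalities, moment estimates for products of empirical means, and a transport equation between tensor and symmetric empirical measures. Asymptotic expansions of the block laws were obtained later, from fluctuation analysis in [4] and from the combinatorics of forests in [7]. Under stability assumptions, Chan, Del Moral and Jasra [2] proved upper and lower bounds for blocks by means of coalescence operators. Under strong mixing of the mutations, Karjalainen, Lee, Singh and Vihola [10] reach blocks of size $o(N)$.

Our proof combines two known ideas. The first is the semi-group telescoping of [5, 6]. The second comes from the analysis of particle Gibbs samplers by Lindsten, Douc and Moulines [11] and by Andrieu, Lee and Vihola [1]. They bound the law of *one* resampled particle from below by applying Jensen's inequality to the inverse of the sum of the weights, and [11] iterates this bound backward in time. Huggins and Roy [9] used the same device to bound the distance between one sampled path and its target.

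What we add is a version of that bound for several draws, with different potentials, jointly with some of the original sample points (Lemma 3.1). We have not found this version in the literature. A lower bound between probability measures already controls their distance, so coincidences among the draws can be discarded instead of enumerated, and no moment estimate is needed.

### 1.2 Outline of results

We write $\|\mu-\nu\|_{tv}=\sup_A|\mu(A)-\nu(A)|$. The Dobrushin coefficient of a Markov transition $P$ is $\beta(P)=\sup_{x,y}\|P(x,\cdot)-P(y,\cdot)\|_{tv}$. Set

$$G_{p,n}=Q_{p,n}(1),\qquad P_{p,n}(f)=\frac{Q_{p,n}(f)}{G_{p,n}},\qquad r_{p,n}=\frac{\sup G_{p,n}}{\inf G_{p,n}}\in[1,\infty).$$

**Theorem 1.1** *For $n\ge0$ and $1\le q\le N$,*

$$\big\|\mathbb P^{(N,q)}_{[n]}-\eta_n^{\otimes q}\big\|_{tv}\le\frac{q^2}{N}\sum_{p=0}^{n-1}\beta\big(P_{p,n}^{\otimes q}\big)\,r_{p,n}.$$

For the second result, put $r_n=\max_{p\le n}r_{p,n}$ and $\rho_n=\max_{p\le l\le n}r_{p,l}$.

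**Theorem 1.2** *Let $n\ge0$, $q\ge1$ and $(n+1)q\le N$, and set $\varepsilon=\dfrac{q^2}{3N}\,n(n+1)(n+2)\,\rho_n$. Then*

$$\mathbb P^{(N,q)}_{n}\ge(1-\varepsilon)\,(\eta_0\otimes\cdots\otimes\eta_n)^{\otimes q}$$

*as measures, and*

$$\big\|\mathbb P^{(N,q)}_{n}-(\eta_0\otimes\cdots\otimes\eta_n)^{\otimes q}\big\|_{tv}\le\varepsilon\le\frac{q^2}{3N}(n+1)^3\,r_n^2 .$$

These statements contain Theorems 1.1 and 1.2 of [6] at full strength. Under the same hypotheses, the bounds given there for the two distances are

$$c\,\frac{q^2}{N}\Big(1+\sum_{p=0}^n\beta\big(P_{p,n}^{\otimes q}\big)\big[1+e(r_{p,n},2q^2/N)\big]\Big)$$

and

$$c\,\frac{q^2}{N}(n+1)^3\big[1+e\big(r_n,2q^2(n+1)^2/N\big)\big].$$

Here $c$ is a universal constant,

$$e(r,u)=(r-1)^2\big(1+(r-1)\sqrt u\big)\exp\big((r-1)^2u\big),$$

and $P_{p,n}^{\otimes q}$ is the transition denoted by $P^{(q)}_{p,n}$ in [6]. For $r\ge1$ and $u\ge0$ we have

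$$r\le r^2\le2\big(1+(r-1)^2\big)\le2\big(1+e(r,u)\big).$$

Both bounds therefore follow, with $c=2$.

Section 2 records the elementary identities that we use. Section 3 proves the lemma. Section 4 proves the theorems, specializes them to mixing models, and shows that their orders in $q$, $n$ and $N$ cannot be improved in general.

## 2 Feynman-Kac semi-groups

For a positive bounded function $g$, the Boltzmann-Gibbs transformation is $\Psi_g(\mu)(f)=\mu(gf)/\mu(g)$. The definitions give

$$\Phi_{p,n}(\mu)=\Psi_{G_{p,n}}(\mu)\,P_{p,n}. \tag{1}$$

Since $Q_{p,n}=Q_{p+1}Q_{p+1,n}$, we have $\Phi_{p,n}=\Phi_{p+1,n}\circ\Phi_{p,p+1}$ for $p<n$. In particular,

$$\Phi_{p+1,n}(\mu_{p+1})=\Phi_{p,n}(\eta_p^N). \tag{2}$$

For $p\le l\le n$, the identity $G_{p,n}=Q_{p,l}(G_{l,n})$ gives

$$G_{p,l}\,\inf G_{l,n}\le G_{p,n}\le G_{p,l}\,\sup G_{l,n}.$$

Hence $r_{p,l}\le r_{p,n}\,r_{l,n}$, and so

$$\rho_n\le r_n^2. \tag{3}$$

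We also need two standard facts about probability measures $\mu,\nu$. For $\epsilon\ge0$ and any Markov transition $P$,

$$\mu\ge(1-\epsilon)\nu\ \Longrightarrow\ \|\mu-\nu\|_{tv}\le\epsilon, \tag{4}$$

$$\|\mu P-\nu P\|_{tv}\le\beta(P)\,\|\mu-\nu\|_{tv}. \tag{5}$$

For (4), apply $\nu(A)-\mu(A)\le\epsilon$ to a set and to its complement. For (5), note that the function $P(1_A)$ has oscillation at most $\beta(P)$.

The mean of a random measure $\nu$ is the measure $\mathbb E[\nu]$ defined by $\mathbb E[\nu](f)=\mathbb E[\nu(f)]$.

## 3 A lower bound for Boltzmann-Gibbs distributions

Let $X^1,\dots,X^N$ be independent with common law $\mu$ on a measurable space, and put $\widehat\mu=\frac1N\sum_{i=1}^N\delta_{X^i}$. In the next lemma we observe $a$ of the sample points and then make $b$ weighted draws from the sample.

**Lemma 3.1** *Let $a\ge0$, $b\ge1$ and $k=a+b\le N$. Let $g_1,\dots,g_b$ be positive measurable functions with $\sup g_j/\inf g_j\le r<\infty$. Then*

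$$\mathbb E\Big[\delta_{(X^1,\dots,X^a)}\otimes\bigotimes_{j=1}^b\Psi_{g_j}(\widehat\mu)\Big]\ \ge\ \Big(1-\frac{bkr}{N}\Big)\ \mu^{\otimes a}\otimes\bigotimes_{j=1}^b\Psi_{g_j}(\mu).$$

**Proof:** Rescale so that $\mu(g_j)=1$, which gives $g_j\le r$. Put $S_j=\sum_{i=1}^Ng_j(X^i)$. On a bounded measurable function $f\ge0$, the left side takes the value

$$L(f)=\sum_{1\le i_1,\dots,i_b\le N}\mathbb E\Big[f(X^1,\dots,X^a,X^{i_1},\dots,X^{i_b})\prod_{j=1}^b\frac{g_j(X^{i_j})}{S_j}\Big].$$

Keep only the terms in which $i_1,\dots,i_b$ are distinct and larger than $a$. There are at least $(N-k)^b$ of them. They are all equal, because the $S_j$ are symmetric functions of the sample. Thus

$$L(f)\ge(N-k)^b\ \mathbb E\Big[f(X^1,\dots,X^k)\ \frac{\prod_{j}g_j(X^{a+j})}{S_1\cdots S_b}\Big].$$

Given $X^1,\dots,X^k$, each $S_j$ has mean at most $D=kr+(N-k)$. The function $1/(s_1\cdots s_b)=\exp(-\sum_j\log s_j)$ is convex on $(0,\infty)^b$ and decreasing in each variable. By Jensen's inequality,

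$$\mathbb E\Big[\frac1{S_1\cdots S_b}\ \Big|\ X^1,\dots,X^k\Big]\ge D^{-b}.$$

Therefore

$$L(f)\ge\Big(\frac{N-k}{D}\Big)^b\ \mathbb E\Big[f(X^1,\dots,X^k)\prod_{j=1}^bg_j(X^{a+j})\Big].$$

The last expectation is the integral of $f$ against $\mu^{\otimes a}\otimes\bigotimes_j\Psi_{g_j}(\mu)$. Since $D\ge N$, the factor in front of it satisfies

$$\Big(\frac{N-k}{D}\Big)^b=\Big(1-\frac{kr}{D}\Big)^b\ge1-\frac{bkr}{N}.\qquad\blacksquare$$

For constant potentials, this is the classical comparison between sampling with and without replacement; see [8].

## 4 Propagation of chaos estimates

In both proofs we run the particle system until just before time $p$ and follow the exact flow afterwards. Passing from $p$ to $p+1$ then replaces $\mu_p$ by $\eta_p^N$. Given $\mathcal F_{p-1}$, this is the situation of Lemma 3.1, with $X^i=\xi_p^i$, $\mu=\mu_p$ and $\widehat\mu=\eta_p^N$.

**Proof of Theorem 1.1:** For $0\le p\le n$, put

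$$V_p=\mathbb E\big[\Phi_{p,n}(\mu_p)^{\otimes q}\big].$$

Then $V_0=\eta_n^{\otimes q}$ and $V_n=\mathbb E[\mu_n^{\otimes q}]=\mathbb P^{(N,q)}_{[n]}$. Fix $p<n$ and write $g=G_{p,n}$. By (1) and (2),

$$V_{p+1}=\mathbb E\big[\Psi_g(\eta_p^N)^{\otimes q}\big]\,P_{p,n}^{\otimes q},\qquad V_p=\mathbb E\big[\Psi_g(\mu_p)^{\otimes q}\big]\,P_{p,n}^{\otimes q}.$$

Apply Lemma 3.1 given $\mathcal F_{p-1}$, with $a=0$, $b=q$ and every $g_j$ equal to $g$. Taking expectations, we get

$$\mathbb E\big[\Psi_g(\eta_p^N)^{\otimes q}\big]\ge\Big(1-\frac{q^2r_{p,n}}{N}\Big)\,\mathbb E\big[\Psi_g(\mu_p)^{\otimes q}\big].$$

By (4) and (5),

$$\|V_{p+1}-V_p\|_{tv}\le\beta\big(P_{p,n}^{\otimes q}\big)\,\frac{q^2r_{p,n}}{N}.$$

Summing over $p<n$ proves the theorem. $\blacksquare$

**Proof of Theorem 1.2:** Write $\zeta_p=(\xi_p^1,\dots,\xi_p^q)$. After ordering the coordinates by time, we have to compare the law of $(\zeta_0,\dots,\zeta_n)$ with $\eta_0^{\otimes q}\otimes\cdots\otimes\eta_n^{\otimes q}$. For $0\le p\le n$, put

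$$\Lambda_p(\mu)=\bigotimes_{l=p+1}^n\Phi_{p,l}(\mu)^{\otimes q},\qquad W_p=\mathbb E\big[\delta_{(\zeta_0,\dots,\zeta_{p-1})}\otimes\mu_p^{\otimes q}\otimes\Lambda_p(\mu_p)\big],$$

where empty factors are omitted. Then $W_0$ is the product measure and $W_n$ is the law of $(\zeta_0,\dots,\zeta_n)$. For $p<n$, identity (2) gives $\mu_{p+1}^{\otimes q}\otimes\Lambda_{p+1}(\mu_{p+1})=\Lambda_p(\eta_p^N)$, so that

$$W_{p+1}=\mathbb E\big[\delta_{(\zeta_0,\dots,\zeta_{p-1})}\otimes\delta_{\zeta_p}\otimes\Lambda_p(\eta_p^N)\big].$$

Apply Lemma 3.1 given $\mathcal F_{p-1}$, with $a=q$, $b=q(n-p)$, and the potentials $G_{p,p+1},\dots,G_{p,n}$, each repeated $q$ times. This is allowed because $k=q(n-p+1)\le N$, and we may take $r=\rho_n$. On both sides, apply $P_{p,l}$ to each coordinate that carries the potential $G_{p,l}$. Markov transitions preserve inequalities between measures, so (1) yields

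$$\mathbb E\big[\delta_{\zeta_p}\otimes\Lambda_p(\eta_p^N)\ \big|\ \mathcal F_{p-1}\big]\ge(1-\varepsilon_p)\ \mu_p^{\otimes q}\otimes\Lambda_p(\mu_p),\qquad\varepsilon_p=\frac{q^2}{N}(n-p)(n-p+1)\rho_n.$$

Since $\zeta_0,\dots,\zeta_{p-1}$ are $\mathcal F_{p-1}$-measurable, it follows that $W_{p+1}\ge(1-\varepsilon_p)W_p$.

We have $\sum_{p<n}\varepsilon_p=\varepsilon$. If $\varepsilon\ge1$, the claimed lower bound is trivial. Otherwise every factor $1-\varepsilon_p$ is positive, and

$$W_n\ge\prod_{p<n}(1-\varepsilon_p)\,W_0\ge(1-\varepsilon)\,W_0.$$

The total variation bounds follow from (4), (3) and $n(n+2)\le(n+1)^2$. $\blacksquare$

The proofs of the two theorems are now complete. We turn to the mixing models considered in [6]. The uniform estimate in Corollary 4.2 of that article has a factor that is exponential in $q$; here the factor is logarithmic.

**Corollary 4.1** *Suppose that $(E_n,G_n,M_n)=(E,G,M)$ for all $n$, and that for some $m\ge1$ and $\epsilon_G,\epsilon_M\in(0,1)$,*

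$$G(x)\ge\epsilon_G\,G(y),\qquad M^m(x,\cdot)\ge\epsilon_M\,M^m(y,\cdot)\qquad\text{for all }x,y\in E.$$

*Put $\delta=\epsilon_G^m\epsilon_M$. Then, for $n\ge0$ and $1\le q\le N$,*

$$\big\|\mathbb P^{(N,q)}_{[n]}-\eta_n^{\otimes q}\big\|_{tv}\le\frac{q^2}{\delta N}\,\min\Big\{n,\ \frac{m(2+\log q)}{\delta^2}\Big\}.$$

*If $(n+1)q\le N$, the distance in Theorem 1.2 is at most $q^2(n+1)^3/(3\delta N)$.*

**Proof:** We use the usual stability argument (see [3, 5]). With $Q(x,dy)=G(x)M(x,dy)$, we have

$$(\inf G)^mM^m\le Q^m\le(\sup G)^mM^m,$$

so $Q^m(x,\cdot)\ge\delta\,Q^m(y,\cdot)$. This gives $r_{p,n}\le1/\delta$ when $n-p\ge m$. When $n-p<m$, we have directly $r_{p,n}\le\epsilon_G^{-m}\le1/\delta$. Thus $\rho_n\le1/\delta$, which proves the last assertion.

For $n-p\ge m$, write $P_{p,n}=R\,P_{p+m,n}$ with the Markov transition

$$R(x,dz)=Q^m(x,dz)\,G_{p+m,n}(z)/G_{p,n}(x).$$

It satisfies $R(x,\cdot)\ge\delta^2R(y,\cdot)$. By (4), (5) and induction,

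$$\beta(P_{p,n})\le(1-\delta^2)^{\lfloor(n-p)/m\rfloor}.$$

Changing one coordinate at a time shows that $\beta(P^{\otimes q})\le\min\{1,q\beta(P)\}$. Hence $\sum_{p<n}\beta(P_{p,n}^{\otimes q})$ is at most $n$. By comparison with an integral, it is also at most

$$m\sum_{j\ge0}\min\{1,qe^{-\delta^2j}\}\le m\Big(1+\frac{1+\log q}{\delta^2}\Big)\le\frac{m(2+\log q)}{\delta^2}.$$

Theorem 1.1 gives the result. $\blacksquare$

**Remark 4.2** Take $E_n=[0,1]$, $\eta_0$ uniform, $G_n=1$ and $M_n=Id$. Each particle then copies a uniformly chosen parent, and all the constants $r_{p,n}$ and $\beta(P_{p,n}^{\otimes q})$ equal $1$.

Under the product measures, all coordinates are almost surely distinct. In the particle system, they are distinct only if their ancestral lines never meet. Write $(N)_q=N(N-1)\cdots(N-q+1)$. Following the lines backward in time, we find that this event has probability

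$$\Big(\frac{(N)_q}{N^q}\Big)^n\quad\text{for }\zeta_n,\qquad\qquad\prod_{j=1}^n\frac{(N-q)_{jq}}{N^{jq}}\quad\text{for }(\zeta_0,\dots,\zeta_n).$$

Expand these products for fixed $n,q$ as $N\to\infty$. The lower limits of $N$ times the distances in Theorems 1.1 and 1.2 are then at least $nq(q-1)/2$ and $q^2n(n+1)(n+2)/6$, respectively. In this example, the bound of Theorem 1.1 is therefore asymptotically sharp within a factor $4$ for $q\ge2$, and the bound $\varepsilon$ of Theorem 1.2 within a factor $2$.
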